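# The Bayesian Greedy Policy in a Structured Multiarmed Bandit: The Number of Arms Matters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multiarmed bandit in which every mean reward is a known linear function of one unknown scalar. A greedy policy based on a sample average is known to have $O(\sqrt T)$ regret over $T$ periods, whatever the number $m$ of arms. We ask whether the same holds for the greedy policy based on the posterior mean, and show that it does not. Its worst-case regret is $\Theta(\sqrt T)$ for two arms, and $\Theta(\sqrt{mT\log(eT/m)})$ for $3\le m\le T$. Exact Bayesian updating can therefore do worse than ignoring the structure altogether. With infinitely many arms, the posterior can be inconsistent and the regret linear. These failures occur in a correctly specified model in which every arm is informative, the prior is standard normal, and the true parameter equals the prior mean. We also show that the dependence on $m$ disappears when the errors are log-concave or have bounded Fisher information.**

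***Index Terms*—Adaptive sampling, greedy policy, multiarmed bandit, posterior consistency.**

## I. Introduction

When the arms of a bandit are independent, each has to be learned separately, and regret grows with their number. Mersereau, Rusmevichientong, and Tsitsiklis [1] showed that this cost vanishes when all mean rewards are known linear functions of one unknown scalar. Every arm then carries information about every other, and a greedy policy does well however many arms there are.

There are in fact two greedy policies in [1]. The first acts on the posterior mean, and eventually agrees with the optimal discounted policy. The second acts on a sample average, and only this one is given a regret bound. The authors make the substitution because they do not see how to control the regret of the first policy. Since the posterior mean is the better estimator in mean square, one expects the substitution to be a technical convenience. We show that it is essential, and we determine how the regret of the first policy depends on the number of arms.

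In the model of [1], playing arm $\ell\in\{1,\ldots,m\}$ in period $t$ yields

$$X_\ell^t=\eta_\ell+u_\ell Z+E_\ell^t .$$

The coefficients $\eta_\ell$ and $u_\ell\neq0$ are known, and $Z$ has a prior density $p$. The errors are mutually independent and independent of $Z$, and their known distribution depends only on the arm. Let $f_\ell$ be the density of the normalized error $E_\ell^t/u_\ell$. If $J_t$ is the arm played in period $t$, then $W_t=(X_{J_t}^t-\eta_{J_t})/u_{J_t}$ equals $Z$ plus a normalized error. The posterior is

$$\Pi_t(d\zeta)\ \propto\ p(\zeta)\prod_{s=1}^t f_{J_s}(W_s-\zeta)\,d\zeta .$$

We write $M_t$ for its mean, and $Y_t=(W_1+\cdots+W_t)/t$ for the sample average. The *Bayesian greedy policy*, denoted by BG, plays

$$J_{t+1}\in\arg\max_\ell\{\eta_\ell+u_\ell M_t\}.$$

The regret of a policy $\Psi$ at $z$ is

$$\mathrm{Regret}(z,T,\Psi)=\sum_{t=1}^T\mathsf E\Big[\max_\ell(\eta_\ell+u_\ell z)-(\eta_{J_t}+u_{J_t}z)\,\Big|\,Z=z\Big].$$

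With $Y_t$ in place of $M_t$, the regret is $O(|z|+\sqrt T)$, even for infinitely many arms [1, Theorem 3.1 and Section III-D].

### A. Related Literature

The model of [1] has been extended to nonlinear mean rewards [2] and to general structures [3], and [4] characterizes when a greedy policy succeeds in a structured bandit. These papers work with sample averages or least-squares estimates. Bayesian greedy policies are known to fail when they can settle on an action that does not distinguish the relevant parameter values [1, Section II-C], [5], [6]. No such action exists in our setting. Policies that treat the arms as unrelated achieve $O(\sqrt{mT})$ regret for bounded rewards [7], and for rewards with bounded second moments [8].

A posterior is consistent at almost every parameter value under weak conditions [9], and the complete learning theorem of [1] is a statement of this kind. Diaconis and Freedman [10] found inconsistent Bayes estimates of location when the error distribution is an unknown, infinite-dimensional parameter. Here it is known, and the failure is caused by adaptive sampling. Du, Nair, and Janson [11] prove asymptotic normality of the posterior under adaptive sampling in Gaussian and exponential family models, and leave general parametric models open. We know of no earlier regret bound for BG with general error densities.

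Our upper bound combines the invariance property of Pitman's estimator [12] with a union bound of the kind used in adaptive data analysis [13]. For regular errors we use likelihood ratio estimates in the manner of [14]. The lower bound is related to the failure of maximal inequalities for multiparameter martingales, shown by Dubins and Pitman [15]. It uses Shamir's secret sharing scheme [16], composed as in [17]. Elder [18] has used codes, and small movements of a posterior mean, to defeat Bayesian answers to adaptive queries about a fixed high-dimensional data set. In our problem the quantity to be estimated is a fixed scalar, and the part of the adversary must be played by the greedy policy itself.

### B. Contributions and Organization

Our main result is that, for all $T\ge m\ge2$, the worst-case regret of BG is of order

$$\rho(m,T)=\sqrt{T\,\big(1+(m-2)\ln(eT/m)\big)} .$$

Section II proves the upper bound, with no smoothness assumption on the errors (Theorem 2.1). It also gives two conditions under which the number of arms is irrelevant (Theorem 2.2). Section III proves the matching lower bound (Theorem 3.1), and gives one instance with infinitely many arms in which the regret is linear (Theorem 3.2).

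## II. Upper Bounds on the Regret

We use the assumptions of [1, Section III], together with the existence of densities and a mild condition on the prior.

*Assumption 2.1:*

a) Each $E_\ell^t$ has zero mean and a density, and $\Pr(|E_\ell^t|\ge x)\le be^{-\lambda x}$ for $x\ge0$.

b) We have $0<\underline u\le|u_\ell|\le\overline u$ for every $\ell$.

c) We have $\mathsf E|Z|\le A$, and $A^{-1}e^{-A\zeta^2}\le p(\zeta)\le A$ for every $\zeta$.

In this section, $C$ denotes a constant that depends only on $b,\lambda,\underline u,\overline u,A$, and may change from line to line. Probabilities are conditional on $Z=z$ unless stated otherwise.

*Theorem 2.1 (General Errors):* Under Assumption 2.1, for every $z\in\Re$ and $T\ge m\ge2$,

$$\mathrm{Regret}(z,T,\mathrm{BG})\le C(1+z^2)\,\rho(m,T).$$

Furthermore, for a fixed instance with finitely many arms and every $z$, we have $M_t\to z$ almost surely under any policy, and the regret of BG is bounded in $T$.

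*Theorem 2.2 (Regular Errors):* Let Assumption 2.1 hold, with any number of arms.

a) If every $f_\ell$ is log-concave, then $\mathrm{Regret}(z,T,\mathrm{BG})\le C(1+z^2)\sqrt T$.

b) Suppose that every $\sqrt{f_\ell}$ is absolutely continuous, with Fisher information $4\int((\sqrt{f_\ell})')^2\le F$. Then, with $L=\ln(e+F)$,
$$\mathrm{Regret}(z,T,\mathrm{BG})\le C(1+z^2)(\sqrt{LT}+L^2).$$

Both proofs bound the quantity

$$R_t=\int|\zeta-z|\,\Pi_t(d\zeta).$$

This suffices, because the regret of BG in period $t+1$ is at most $2\overline u|M_t-z|\le2\overline uR_t$, and $R_0\le|z|+A$.

The bounds also apply to the optimal policy for a discount factor $\beta$. By the proof of [1, Theorem 2.2], that policy gives up at most $\frac{\beta}{1-\beta}\overline u\int|\zeta-M_t|\,d\Pi_t$ in posterior expected reward relative to the greedy arm. Its regret in period $t+1$ is therefore at most $2\overline uR_t/(1-\beta)$.

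### A. The Effect of the Prior

By [1, Theorem 3.3], there is a constant $\kappa>0$, depending only on $b,\lambda,\underline u,\overline u$, such that

$$\Pr(|Y_t-z|>x)\le2e^{-2\kappa tx}+2e^{-2\kappa tx^2}.$$

The proof given there applies to every policy. Let $\phi(v)=\sqrt{1+v^2}-1$. This function is even and convex, and $\phi(v)\le\min\{|v|,v^2\}$. Hence, under every policy,

$$\mathsf E\big[e^{\kappa t\phi(Y_t-z)}\big]\le5. \tag{1}$$

We will work with a flat prior, and use the next lemma to return to $p$. Let $\psi(\gamma)=\sqrt\gamma+\gamma^2$.

*Lemma 2.3:* Let $Q$ and $Q'$ be probability measures with $Q'(dv)\propto p(z+v)Q(dv)$, and let $\mu$ and $\mu'$ be their first absolute moments. If $\Phi$ is convex and increasing, and $\int e^{\Phi(|v|)}dQ\le e^\Gamma$, then

$$\Phi(\mu)\le\Gamma,\qquad \Phi(\mu')\le\Gamma+C(1+z^2+\mu^2).$$

In particular, if $\Phi(v)=\kappa t\phi(v/2)$ and $t,\Gamma\ge1$, then $\mu'\le C(1+z^2)\psi(\Gamma/t)$.

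*Proof:* The first bound is Jensen's inequality. Since $Q(|v|\le2\mu)\ge1/2$, we have $\int p(z+v)\,dQ\ge(2A)^{-1}e^{-A(|z|+2\mu)^2}$. Thus $dQ'/dQ\le2A^2e^{A(|z|+2\mu)^2}$, and Jensen's inequality under $Q'$ gives the second bound.

For the last claim, let $\gamma=\Gamma/t\ge1/t$, and note that $\phi(x)\le y$ implies $|x|\le y+\sqrt{2y}$. The first bound gives $\mu^2\le C(\gamma+\gamma^2)$. The second then gives $\phi(\mu'/2)\le C(1+z^2)(\gamma+\gamma^2)$, and the claim follows. ∎

We will also use the following elementary fact. If $\Gamma\ge0$ is random and $L\ge1$, then

$$\Pr\big(\Gamma>C(L+x)\big)\le Ce^{-x}\ \ \forall x\ge0\quad\Longrightarrow\quad\mathsf E\,\psi(\Gamma/t)\le C\psi(L/t). \tag{2}$$

### B. General Errors: Proof of Theorem 2.1

Generate the normalized errors in advance, so that the $j$th play of arm $\ell$ returns $z+D_{\ell,j}$. An *allocation* is a nonzero vector $n\in\mathbb Z_+^m$. We write $|n|=\sum_\ell n_\ell$, and order allocations componentwise.

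Consider the errors $D_{\ell,j}$ with $j\le n_\ell$. Let $\bar D_n$ be their average, and let $\mathcal G_n$ be the $\sigma$-field generated by their pairwise differences. Define

$$G_n=e^{\kappa|n|\phi(\bar D_n)},\qquad Q_n(dv)\ \propto\ \prod_\ell\prod_{j\le n_\ell}f_\ell(D_{\ell,j}-v)\,dv .$$

By (1), applied to a deterministic policy, $\mathsf EG_n\le5$. Whenever a policy has reached the allocation $n$, the posterior law of $Z-z$ is proportional to $p(z+v)Q_n(dv)$.

*Lemma 2.4:* For allocations $k\le n$, almost surely,

$$\int e^{\kappa|k|\phi(v/2)}\,Q_n(dv)\le G_k\,\mathsf E[G_k\mid\mathcal G_n].$$

*Proof:* Let $D$ be the vector of errors in the allocation $n$. Change variables to its first coordinate and the differences from that coordinate. The normalizing constant of $Q_n$ is the marginal density of the differences at their realized value, so it is almost surely positive and finite. The conditional law of $D$ given $\mathcal G_n$ is the law of $D-v\mathbf 1$ with $v\sim Q_n$. Therefore

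$$\mathsf E[G_k\mid\mathcal G_n]=\int e^{\kappa|k|\phi(\bar D_k-v)}\,Q_n(dv).$$

Convexity gives $2\phi(v/2)\le\phi(\bar D_k)+\phi(\bar D_k-v)$, which implies the result. ∎

There are $N_t=\binom{t+m-1}{m-1}$ allocations of size $t$. Let

$$\Gamma_t=1+\max_{|n|=t}\ln\big(G_n\mathsf E[G_n\mid\mathcal G_n]\big).$$

Markov's inequality and a union bound give

$$\Pr(\Gamma_t>1+2x)\le10N_te^{-x}. \tag{3}$$

By Lemmas 2.3 and 2.4, $R_t\le C(1+z^2)\psi(\Gamma_t/t)$ under every policy. Setting $L_t=1+\ln N_t$, we obtain from (2) that

$$\mathsf ER_t\le C(1+z^2)\psi(L_t/t).$$

For $t<m$, we have $L_t\le3t\ln(em/t)$, so the terms $\psi(L_t/t)$ sum to at most $C\sum_{t<m}\ln^2(em/t)\le Cm$. For $m\le t\le T$, we have $L_t\le3m\ln(et/m)\le3t$, so $\psi(L_t/t)\le C\sqrt{m\ln(eT/m)/t}$. Summing over $t$ proves the regret bound for $m\ge3$.

For $m=2$, we sum over the plays of each arm instead. Just before play number $j+1$ of arm 1, with $j\ge1$, the allocation is $(j,i)$ for some $i\ge0$. Take $k=(j,0)$. The sequence $\mathsf E[G_k\mid\mathcal G_{(j,i)}]$ is a nonnegative martingale in $i$. By Doob's maximal inequality,

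$$\Gamma=1+\ln G_k+\ln\sup_i\mathsf E[G_k\mid\mathcal G_{(j,i)}]$$

satisfies $\Pr(\Gamma>1+2x)\le10e^{-x}$. By the two lemmas and (2), this play contributes at most $C(1+z^2)/\sqrt j$ to the regret. The first play of arm 1 occurs either in period 1 or at an allocation $(0,i)$, and in the latter case the same argument applies with $k=(0,1)$. Summing over $j<T$, and treating arm 2 in the same way, gives $C(1+z^2)\sqrt T$.

Finally, fix the instance, $z$, and $\Delta>0$. The event $R_t\ge\Delta$ requires $\Gamma_t\ge c't$ for some $c'>0$. Since $N_t$ is polynomial in $t$, (3) gives $\sum_t\Pr(R_t\ge\Delta)<\infty$, and so $M_t\to z$ almost surely. If $\Delta$ is small enough, BG plays a best arm whenever $R_t<\Delta$. Its regret is therefore bounded. ∎

### C. Regular Errors: Proof of Theorem 2.2

Fix $t$, and let

$$\mathcal L(v)=\prod_{s\le t}\frac{f_{J_s}(W_s-z-v)}{f_{J_s}(W_s-z)},\qquad Q(dv)\propto\mathcal L(v)\,dv.$$

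For every nonnegative function $H$ of the history,

$$\mathsf E[\mathcal L(v)H\mid Z=z]\le\mathsf E[H\mid Z=z+v]. \tag{4}$$

*Part a).* The function $\ln\mathcal L$ is concave and vanishes at zero. Let $-r_-$ and $r_+$ be the endpoints of the interval $\{\mathcal L\ge1/e\}$, and let $r=\max\{r_-,r_+\}$. Then $\mathcal L\ge1/e$ on $[0,r_+)$, and $\mathcal L(v)\le e^{-v/r_+}$ for $v>r_+$. It follows that

$$\int_0^\infty e^{v/(2r)}\mathcal L(v)\,dv\le3\sqrt e\int_0^\infty\mathcal L(v)\,dv.$$

The negative half-line is handled in the same way, so $\int e^{|v|/(2r)}dQ\le5$. Lemma 2.3, with $\Phi(v)=v/(2r)$, gives $R_t\le C(1+z^2)(r+r^3)$.

Split the event $\{\mathcal L(v)\ge1/e\}$ according to whether $|Y_t-z|\ge|v|/2$. By (1) and (4), its probability is at most $5(1+e)e^{-\kappa t\phi(v/2)}$. Hence $\Pr(r>x)\le40e^{-\kappa t\phi(x/2)}$, and $\mathsf E[r+r^3]\le C/\sqrt t$. Summing over $t$ proves part a).

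*Part b).* By the convexity of $\phi$,

$$\int e^{\kappa t\phi(v/2)}\mathcal L(v)\,dv\le e^{\kappa t\phi(Y_t-z)}\int\mathcal L(v)\,e^{\kappa t\phi(Y_t-z-v)}e^{-\kappa t\phi(v/2)}\,dv .$$

By (1) and (4), the two factors on the right have means at most $5$ and $C/\sqrt t$.

It remains to bound $\int\mathcal L$ from below. Given $Z=z+v$, the score is a sum of $t$ martingale differences, each with variance at most $F$. Thus (4) gives $\mathsf E[((\sqrt{\mathcal L})'(v))^2]\le Ft/4$ for almost every $v$. If $\int_0^\delta\mathcal L<\delta/4$, then $\sqrt{\mathcal L}$ falls from $1$ to below $1/2$ within $[0,\delta]$. This forces $\delta\int_0^\delta((\sqrt{\mathcal L})')^2>1/4$, an event of probability at most $\delta^2Ft$.

Taking $\delta=4e^{-x}/\sqrt{Ft}$, we conclude that

$$\ln\int e^{\kappa t\phi(v/2)}dQ\le\tfrac12\ln F+3x$$

outside an event of probability $Ce^{-x}$. Lemma 2.3 and (2) give $\mathsf ER_t\le C(1+z^2)\psi(L/t)$, and summing over $t$ proves part b). ∎

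## III. Tightness of the Bounds

Call an instance *standard* if the prior is standard normal, $1\le|u_\ell|\le2$, and the normalized errors have zero mean, have densities, and satisfy $\Pr(|E_\ell^t/u_\ell|\ge x)\le8e^{-x}$. Standard instances satisfy Assumption 2.1 with absolute constants. In this section, $c$ denotes a positive absolute constant, and "error" means normalized error.

*Theorem 3.1 (Matching Lower Bound):* For every $T\ge m\ge2$, there exist a standard instance with $m$ arms and a value $z\in[-1,1]$ such that

$$\mathrm{Regret}(z,T,\mathrm{BG})\ge c\,\rho(m,T).$$

For $m\ge3$, one can take $z=0$.

*Theorem 3.2 (Inconsistency):* For every $\epsilon\in(0,1)$, there exists a standard instance with arms indexed by $\Re$, in which every error is a mixture of at most two uniform distributions, with the following property. Given $Z=0$, with probability at least $1-\epsilon$ under BG,

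$$M_t\ge1/4\ \text{ for all }t\ge2,\qquad\text{and}\qquad\Pi_t([1/2,1])\to1 .$$

Moreover, $\mathrm{Regret}(0,T,\mathrm{BG})\ge c(1-\epsilon)(T-2)$ for every $T$.

These results concern particular values of $z$. Averaged over the prior, the regret of BG is $O(\log T)$ for any number of arms. Indeed, its expected reward in each period is at least that of the arm that $Y_t$ would select from the same data, and the proof of [1, Theorem 3.2] applies to that arm.

Theorem 3.1 says that the union bound (3) is essentially attained. Any one allocation is unlikely to give a misleading posterior. We will arrange that some allocation is misleading, and that when $Z=0$ the posterior mean guides the policy to it.

### A. Encoding Secrets in the Errors

Fix integers $d,\tau\ge1$ and a finite set of *types*. Each type $h$ has a weight $w_h>0$, a location $y_h\in[-1/4,1/4]$, and a secret $s_\nu(h)\in\{0,1\}$ for every $\nu\in\mathbb Z_+^d$ with $1\le|\nu|\le\tau$. Given a true type $h^*$, we say that $h$ *survives at* $n$ if $s_\nu(h)=s_\nu(h^*)$ for all nonzero $\nu\le n$.

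The next lemma gives errors that disclose the secret $s_\nu$ exactly when the allocation reaches $\nu$. Its proof is in Appendix A.

*Lemma 3.3:* For every small $\epsilon>0$, there exist a *key* density $f_0$ and *steering* densities $f_1,\ldots,f_d$, all admissible in a standard instance, with the following property. Let $Z=0$, and take one key observation and up to $\tau$ adaptively chosen steering observations. The errors can be generated together with a random type $h^*$, whose law is proportional to the weights, and an event $\mathcal A$ that is independent of $h^*$ and has probability at least $3/4$.

Suppose that $\mathcal A$ occurs and that $y_h-y_{h^*}\ge-1/(8\tau)$ for all $h$. Then, when the steering allocation is $n$, the likelihood, viewed as a measure in $\zeta$, is a multiple of

$$\sum_{h\text{ survives at }n}w_h\,e^{-|n|y_h}\,P_h . \tag{5}$$

Here each measure $P_h$ has mass $1+O(\epsilon)$ and is supported within $O(\epsilon)$ of $y_h-y_{h^*}$. The implied constants depend only on $d$, $\tau$, and the types.

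The *ideal posterior* is the one obtained by replacing each $P_h$ with a unit mass at $y_h-y_{h^*}$. We will multiply (5) by the normal prior, and by the likelihood of boundedly many normal observations with a bounded sum. The actual and ideal posterior means then differ by $O(\epsilon)$, uniformly. We choose $\epsilon$ last, and every comparison with a threshold below has a positive margin, so it is enough to work with the ideal posterior.

### B. Finitely Many Arms: Proof of Theorem 3.1

Let $q_0=\lceil e^{64}\rceil$. We make no attempt to optimize constants.

*Proposition 3.4:* Let $k\ge1$ and $q\ge q_0$ be integers, and let $T\ge kq^2\ln q$. There is a standard instance with $k+3$ arms for which $\mathrm{Regret}(0,T,\mathrm{BG})\ge c\,kq\ln q$.

*Proof:* Set

$$d=k+1,\qquad\tau=kq,\qquad a=\frac1q,\qquad r=\frac1{10\tau},\qquad B=4\tau,$$

and let $x(n)=\sum_{\ell=1}^dn_\ell B^{\ell-1}$. The number of vectors $\nu\in\mathbb Z_+^d$ with $|\nu|=\tau$ is $N=\binom{\tau+k}{k}\ge q^k$. Let $\xi>0$ be small, with $\xi B^d\le r$.

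*Step 1: The types.* There are three kinds.

- For each $\nu$ with $|\nu|=\tau$, there is a *target* with weight $1/N$ and location $-\xi x(\nu)$. Its only nonzero secret is $s_\nu$.
- There is one *decoy*, with weight $r/a=1/(10k)$ and location $a$. It has $s_\nu=1$ exactly when $|\nu|=\tau$.
- There are several *counterweights*, all with location $-r$, which we now define.

Let $\chi(y)=yp(y)$. For $|n|<\tau$, define $w(n)$ by the equation

$$\frac1N\sum_{|\nu|=\tau}e^{|n|\xi x(\nu)}\chi\big(\xi x(n)-\xi x(\nu)\big)+\frac ra e^{-|n|a}\chi\big(\xi x(n)+a\big)+w(n)e^{|n|r}\chi\big(\xi x(n)-r\big)=0. \tag{6}$$

At $\xi=0$, the solution is $w(n)=e^{-|n|(a+r)}p(a)/p(r)$. By continuity, we can fix $\xi>0$ so that $0<w(n)<1$, and $w(n')<w(n)$ whenever $|n'|>|n|$.

Let $v_1<v_2<\cdots$ be the distinct values of $w$, and let $v_0=0$. Counterweight $i$ has weight $v_i-v_{i-1}$, and has $s_\nu=1$ exactly when $|\nu|<\tau$ and $w(\nu)<v_i$.

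The total weight of all types is less than $3$, so $h^*$ is a target with probability at least $1/3$. In that case, the location condition of Lemma 3.3 holds. Also, at every $n$ with $|n|<\tau$, the survivors are all of the targets, the decoy, and counterweights of total weight $w(n)$.

*Step 2: The arms.* Arms $0,\ldots,d$ have the error densities of Lemma 3.3. Arm $d+1$, the *trap*, has standard normal errors. Define thresholds

$$\theta_\ell=\xi B^{\ell-1}/2\quad(1\le\ell\le d),\qquad\theta_{d+1}=a/2 .$$

Let $u_\ell=1+\ell/(2d)$ for $0\le\ell\le d$, and $u_{d+1}=2$. Let $\eta_0=0$ and $\eta_\ell=\eta_{\ell-1}-(u_\ell-u_{\ell-1})\theta_\ell$.

Then BG plays arm 0 when $M_t<\theta_1$, arm $\ell$ when $\theta_\ell<M_t<\theta_{\ell+1}$, and the trap when $M_t>a/2$. At $z=0$, arm 0 is best, and each play of the trap costs at least $a/4$. Since $M_0=0$, the first observation is the key.

*Step 3: Steering.* Suppose that $\mathcal A$ occurs and that $h^*$ is the target $\nu^*$. For $|n|<\tau$, consider the distribution with mass proportional to $w_he^{-|n|y_h}p(y_h+s)$ at $y_h+s$, for each survivor $h$. Let $\mu_n(s)$ be its mean. The ideal posterior mean is $\mu_n(\xi x(\nu^*))$.

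Equation (6) says that $\mu_n(\xi x(n))=0$. Since $p(y+s)$ is proportional to $p(y)e^{-sy}$, the derivative $\mu_n'(s)$ equals one minus the variance of this distribution, and so lies in $[3/4,1]$.

Suppose that $n\le\nu^*$ and $n\ne\nu^*$, and let $\ell$ be the largest index with $n_\ell<\nu^*_\ell$. Then

$$B^{\ell-1}\le x(\nu^*)-x(n)\le\tau B^{\ell-1}.$$

The ideal posterior mean therefore lies in

$$\big[\tfrac34\xi B^{\ell-1},\ \tfrac14\xi B^{\ell}\big]\subset(\theta_\ell,\theta_{\ell+1}),$$

and BG plays arm $\ell$. By induction, the steering allocation after period $\tau+1$ is exactly $\nu^*$.

*Step 4: The trap.* At $n=\nu^*$, only the true target and the decoy survive. In the ideal posterior they are located at $0$ and at $a'=a+\xi x(\nu^*)\in[a,2a]$. Let $\Lambda=k\ln q\ge64k$. The log-odds in favor of the decoy are

$$\ln\frac N{10k}-\tau a'-\frac{a'^2}2\ \ge\ \Lambda-6k\ \ge\ \frac\Lambda2 .$$

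Let $K=\lfloor\Lambda/(16a^2)\rfloor$, and let $S_j$ be the sum of the first $j$ errors of the trap. By Kolmogorov's inequality, $\max_{j\le K}|S_j|\le5\sqrt K$ with probability at least $0.96$, independently of $h^*$ and $\mathcal A$. On this event, the log-odds after $j\le K$ plays of the trap are at least

$$\frac\Lambda2+a'S_j-\frac{ja'^2}2\ \ge\ \frac{3\Lambda}8-\frac52\sqrt\Lambda\ \ge\ 4 . \tag{7}$$

The ideal posterior mean thus stays above $0.9a$, and BG plays the trap $K$ times. Since $1+\tau+K\le T$, the regret is at least

$$\tfrac13\cdot\tfrac34\cdot0.96\cdot Ka/4\ \ge\ c\,kq\ln q. \qquad∎$$

We now prove Theorem 3.1. For $m=2$, the proof of [1, Theorem 3.1] shows that, with $\eta_\ell=0$, $u_\ell=\pm1$, and standard normal errors, every policy has regret at least $0.3\sqrt T$ at one of the points $z=\pm1/\sqrt T$.

For $m\ge3$, any instance can be padded with dominated arms, which BG never plays. Horizons below an absolute constant are then covered by the arms $(\eta,u)=(0,1)$ and $(-1,2)$ with standard normal errors, since at $z=0$ the inferior arm is played in period 2 with positive probability. The case of three arms and large $T$ is treated in Appendix B.

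Finally, let $m\ge4$ and $T\ge T_0:=q_0^2\ln q_0$. Take $k=\min\{m-3,\lfloor T/T_0\rfloor\}$, so that $k\ge cm$. Let $q\ge q_0$ be the largest integer with $kq^2\ln q\le T$. Then $T\le2kq^2\ln q$, and consequently $eT/m\le q^3$. Hence

$$(kq\ln q)^2\ge\tfrac16\,kT\ln(eT/m),$$

and Proposition 3.4 completes the proof. ∎

### C. Infinitely Many Arms: Proof of Theorem 3.2

With infinitely many arms, secret sharing is unnecessary. The posterior mean records where a false mode of the posterior lies, and it selects an arm whose error reinforces that mode.

Let the reward line of arm $x\in\Re$ be the tangent at $x$ to the strictly convex function $g(z)=z+\ln(1+e^z)$. Then BG plays $J_{t+1}=M_t$. At $z=0$, every arm $x\ge1/4$ has regret at least $c$, so the regret bound follows from the claim about $M_t$.

Adding a known constant to the error of an arm does not change the posterior, so we describe the errors before centering. Write $U(y,\delta)$ for the uniform distribution on $[y-\delta,y+\delta]$, and let $\epsilon_t=\epsilon2^{-t-1}$. Given widths $0<\delta_t'\le\delta_t\le1/100$, a *stage $t$ error with offset* $y\in(1/2,1)$ has the law

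$$(1-\epsilon_t)\,U(0,\delta_t)+\epsilon_t\,U(-y,\delta_t').$$

Define

$$O_t=\prod_{s\le t}\frac{\epsilon_s}{1-\epsilon_s}\prod_{s<t}\frac{\delta_s}{\delta_s'},$$

which does not depend on $\delta_t$ or $\delta_t'$. For $|D|\le\delta_t$, let $\mu_t(y,D)$ be the mean of the distribution proportional to

$$p\cdot\big[U(D,\delta_t)+O_t\,U(y+D,\delta_t')\big]. \tag{8}$$

As in Step 3 above, $\mu_t(y,D)$ is continuous and strictly increasing in $D$. As $\delta_t\to0$, it converges, uniformly in $D$ and $\delta_t'$, to

$$\mu_t(y)=\frac{y\,O_tp(y)}{p(0)+O_tp(y)} .$$

On $[1/2,1]$, this function is strictly increasing and satisfies $0<\mu_t(y)<y$.

We construct disjoint compact sets of arms $\mathcal X_0,\mathcal X_1,\ldots$ and finite sets $\mathcal Y_t\subset(1/2,1)$. The arms in $\mathcal X_{t-1}$ will have stage $t$ errors with offsets in $\mathcal Y_t$. We maintain the property that the three sets

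$$\mathcal Y_t,\qquad\mu_t(\mathcal Y_t),\qquad\mathcal X_0\cup\cdots\cup\mathcal X_{t-1}$$

are pairwise disjoint. Start with $\mathcal X_0=\{0\}$ and $\mathcal Y_1=\{3/4\}$, and proceed as follows for $t=1,2,\ldots$

1) Choose $\delta_t$ small, with $\delta_t\le\epsilon_{t-1}\delta'_{t-1}/4$ if $t\ge2$, so that $\mathcal Y_t^+=\mathcal Y_t+[-2\delta_t,2\delta_t]$ lies in $(1/2,1)$ and avoids $\mathcal X_0,\ldots,\mathcal X_{t-1}$. We also require that, for every $\delta_t'\le\delta_t$, the intervals $\mu_t(y,[-\delta_t,\delta_t])$, $y\in\mathcal Y_t$, avoid each other, $\mathcal Y_t^+$, and $\mathcal X_0,\ldots,\mathcal X_{t-1}$. The disjointness property makes this possible.

2) Choose $\delta_t'$ so small that $O_{t+1}\ge10t$ and $y-\mu_{t+1}(y)\le\delta_t$ on $[1/2,1]$. Let $\mathcal X_t$ be the union of the intervals in step 1.

3) Choose a finite subset $\mathcal Y_{t+1}$ of $\mathcal Y_t+[-\delta_t,\delta_t]$ that comes within $\delta_t'/2$ of every point of that set, and is disjoint from $\mu_{t+1}(\mathcal Y_{t+1})$. This can be done one point at a time, since each new point has to avoid only finitely many values. Both $\mathcal Y_{t+1}$ and its image lie in $\mathcal Y_t^+$, so the disjointness property is preserved.

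4) Each $x\in\mathcal X_t$ equals $\mu_t(y,D)$ for a unique $y\in\mathcal Y_t$ and $|D|\le\delta_t$. Give arm $x$ the stage $t+1$ error whose offset is the point of $\mathcal Y_{t+1}$ nearest to $y+D$, taking the smaller point in case of a tie.

All remaining arms have the error $U(0,1)$. After centering, the instance is standard.

Let $Z=0$. Call period $t$ *good* if its error $D_t$ comes from the first component and $|D_t|\le\delta_t-2\delta_{t+1}$. We claim that if periods $1,\ldots,t$ are good, then the arm of period $t$ has stage $t$, with some offset $y_t$, and $\Pi_t$ is given by (8) with $(y,D)=(y_t,D_t)$.

This is immediate for $t=1$. If it holds for $t$, then $M_t=\mu_t(y_t,D_t)\in\mathcal X_t$. The next arm therefore has stage $t+1$, and $|y_{t+1}-y_t-D_t|\le\delta_t'/2$. The likelihood of the next observation is supported on two intervals, and is constant on each. If that period is good, the intervals satisfy

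$$[D_{t+1}\pm\delta_{t+1}]\subset[D_t\pm\delta_t],\qquad[y_{t+1}+D_{t+1}\pm\delta'_{t+1}]\subset[y_t+D_t\pm\delta'_t].$$

Multiplying the densities gives (8) for $t+1$, which proves the claim.

Given that all earlier periods are good, period $t$ fails to be good with probability at most $\epsilon_t+2\delta_{t+1}/\delta_t\le2\epsilon_t$. Thus all periods are good with probability at least $1-\epsilon$. In that case, for $t\ge2$, the posterior odds of $[1/2,1]$ are at least $e^{-1/2}O_t\ge6(t-1)$, and the remaining mass lies in $[-0.02,0.02]$. Both claims of the theorem follow. ∎

## IV. Discussion and Future Research

Under any fixed allocation, the posterior mean has $O(1/\sqrt t)$ error at every $z$, as the sample average does. The two estimators differ in how they tolerate adaptive sampling. The guarantee for the sample average holds under every policy. The guarantee for the posterior mean degrades with the logarithm of the number of allocations, and the greedy rule can realize this loss. Freedom from the number of arms, in the generality of [1], thus depends on the estimator as well as on the structure of the rewards.

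The error densities in our lower bounds are artificial, and those of Theorem 3.1 depend on $m$ and $T$. Theorem 2.2 shows that irregular errors are unavoidable, and the last part of Theorem 2.1 shows the same for the dependence on $T$.

Two questions remain. Our constructions give different arms different error distributions, and we have not determined the worst case when the $E_\ell^t$ share one distribution. Also, our upper bound covers the optimal discounted policy, but we have not shown that it is tight for that policy at a fixed discount factor.

## Appendix A
## Proof of Lemma 3.3

*Sharing the secrets.* Let $\mathbb F$ be a finite field with more than $100\tau^2$ elements. A *state* $\omega$ consists of a type $h$ and polynomials $g_{\ell,\nu}$ over $\mathbb F$, one for each $\ell\le d$ and each $\nu$. We require that $g_{\ell,\nu}$ have degree less than $\nu_\ell$ (it is zero if $\nu_\ell=0$), and that

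$$\sum_\ell g_{\ell,\nu}(0)=s_\nu(h).$$

A random state is obtained by drawing $h$ in proportion to the weights, and then drawing the polynomials uniformly subject to these constraints. For nonzero $\alpha\in\mathbb F$, the *answer* of $\omega$ to the query $(\ell,\alpha)$ is the vector $(g_{\ell,\nu}(\alpha))_\nu$, coded injectively as an integer $\sigma_{\ell,\alpha}(\omega)\ge0$.

Fix a state $\omega^*$ of type $h^*$, and $n_\ell$ distinct queries for each $\ell$. Consider the probability that a random state of type $h$ gives the same answers as $\omega^*$. It is a product of one factor for each $\nu$.

- If $\nu\le n$, the answers determine the polynomials $g_{\ell,\nu}$. The factor is $|\mathbb F|^{1-|\nu|}$ if $s_\nu(h)=s_\nu(h^*)$, and zero otherwise.
- If $n_\ell<\nu_\ell$ for some $\ell$, there is a polynomial of degree less than $\nu_\ell$ that equals one at zero and vanishes at the points queried for $\ell$. Adding it to $g_{\ell,\nu}$ is a bijection that increases the secret by one and preserves the answers. The factor therefore does not depend on $h$.

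Thus the probability has a common positive value for the types that survive at $n$, and is zero for the others.

*The densities.* Choose distinct primes $\pi_{\ell,\alpha}$ larger than all the codes, and let $\bar\pi$ be their product. By the Chinese remainder theorem, each state $\omega$ of type $h$ has an integer $k_\omega$ such that

$$k_\omega\equiv\sigma_{\ell,\alpha}(\omega)\pmod{\pi_{\ell,\alpha}}\ \ \text{for all }\ell,\alpha,\qquad|\epsilon k_\omega-y_h|\le\epsilon\bar\pi .$$

Divide $[0,1/5)$ into equal cells, labeled by the nonzero elements of $\mathbb F$, and let $\alpha(u)$ be the label of the cell containing $u$. Let $\delta=1/(2000\tau|\mathbb F|)$. Take a random state $\omega$, a uniform variable $V$ on $[-1,1]$, a uniform variable $U$ on $[0,1/5)$, and a unit exponential variable $\mathcal E$, all independent. Before centering, the key and steering errors are

$$D_0=-\epsilon\big(k_\omega+\tfrac12+\delta V\big),\qquad D_\ell=-\epsilon\Big(\pi\Big\lfloor\frac{\mathcal E}{\epsilon\pi}\Big\rfloor+U\Big),\quad\text{where }\pi=\pi_{\ell,\alpha(U)}. \tag{9}$$

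For small $\epsilon$, all of these errors are bounded in absolute value by $\mathcal E+1/2$. After centering, they are bounded by $\mathcal E+2$, as is any centered mixture of them. This gives the required tail bound. Centering does not affect the likelihood, so we continue to use (9).

For an integer $j$ and $u\in[0,1)$, the density of $D_\ell$ at $-\epsilon(j+u)$ is

$$\frac5\epsilon\,(1-e^{-\epsilon\pi})\,e^{-\epsilon j} \tag{10}$$

if $u<1/5$, $j\ge0$, and $\pi=\pi_{\ell,\alpha(u)}$ divides $j$. It is zero otherwise.

*The likelihood.* Let $\omega^*$ be the state of the key observation, and $h^*$ its type. Generate the $i$th steering observation from an independent pair $(\mathcal E_i,U_i)$, whichever density is chosen. Let $\mathcal A$ be the event that, for $i\le\tau$, the labels $\alpha(U_i)$ are distinct, each $U_i$ is farther than $2\delta$ from the ends of its cell, and $\mathcal E_i\ge1/(4\tau)$. Then $\Pr(\mathcal A)\ge e^{-1/4}-0.02>3/4$.

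The likelihood of the key observation is a mixture, over a random state $\omega$, of uniform distributions on intervals

$$I_\omega\subset\epsilon\big(k_\omega-k_{\omega^*}+[-2\delta,2\delta]\big).$$

Consider a steering observation $-\epsilon(j+U_i)$ from $f_\ell$, and a point $\zeta\in I_\omega$. On $\mathcal A$, subtracting $\zeta$ from the observation leaves its cell unchanged and replaces $j$ by $j+k_\omega-k_{\omega^*}$. This integer is positive for small $\epsilon$, since $\epsilon$ times it is at least $1/(4\tau)-1/(8\tau)-3\epsilon\bar\pi$.

By (10), the likelihood ratio of $\zeta$ to zero for this observation is $e^{-\epsilon(k_\omega-k_{\omega^*})}$ if $\omega$ and $\omega^*$ give the same answer to $(\ell,\alpha(U_i))$, and is zero otherwise. Multiplying over the observations, and summing over the states of each type, gives (5). ∎

## Appendix B
## Proof of Theorem 3.1 for Three Arms

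With three arms, none can be reserved for the key. We let the two steering arms produce it occasionally.

*The instance.* Let $\tau$ be the largest multiple of 4 with $\tau^8\ln\tau\le T$. We may assume that $\tau$ exceeds any given absolute constant. Set $d=2$ and

$$a=\tau^{-4},\qquad\xi=\frac a{10\tau},\qquad j_0=\tau^4,\qquad\Lambda=\ln\tau,\qquad K=\Big\lfloor\frac\Lambda{16a^2}\Big\rfloor .$$

For $0\le i\le\tau$, define $w(i)$ by

$$\frac{a\,w(i)-\xi\tau/2}{1+w(i)}=\frac a4-\xi i . \tag{11}$$

This sequence decreases from $2/5$ to $4/17$.

The targets and the decoy have the same secrets as in Proposition 3.4. Target $\nu$ now has weight $1/(\tau+1)$ and location $-\xi\nu_2$. The decoy has weight $w(\tau)$ and location $a$. For $1\le i\le\tau$, counterweight $i$ has weight $w(i-1)-w(i)$ and location $a$, and it has $s_\nu=1$ exactly when $|\nu|<\tau$ and $\nu_2\ge i$.

For $\ell=1,2$, the uncentered error of arm $\ell$ is a fresh copy of $D_0$ in (9) with probability $1/\tau$, and of $D_\ell$ otherwise. Arm 3 is the trap, with standard normal errors and partial sums $S_j$. The slopes are $1$, $3/2$, and $2$. The intercepts place the two thresholds at $a/4+\xi/2$ and $a/2$, so each play of the trap costs at least $a/4$ at $z=0$.

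Let $Z=0$, and consider the following independent events.

1) Exactly one of the first $\tau+1$ plays of arms 1 and 2 produces a key, and it is one of the plays numbered $2,\ldots,\tau/4+1$.
2) The type of the first key is a target $\nu^*$ with $\nu_1^*,\nu_2^*\ge\tau/4$.
3) The event $\mathcal A$ occurs.
4) We have $S_{j_0}\le-\tau^2$, $\max_{j\le j_0}|S_j|\le5\tau^2$, and $\max_{j\le K}|S_j|\le5\sqrt K$.

Their probabilities are at least $1/16$, $1/3$, $3/4$, and $0.15-0.08$, respectively. Assume that all four occur. For small $\epsilon$, each of the first $\tau$ steering observations is then at most $-1/(5\tau)$, while every possible key error lies in $[-2a,2a]$.

*Before the key.* We claim that the trap is played at most $j_0$ times before the key arrives. Suppose that it has been played exactly $j_0$ times, and that there have been $i\le\tau/4$ steering observations and no key.

For $\zeta>-1/(8\tau)$, none of the steering observations can be explained as a key. By (10), the posterior density on this half-line is proportional to

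$$\exp\big((S_{j_0}-i)\zeta-(j_0+1)\zeta^2/2\big)$$

times a nonnegative function of period $\epsilon\bar\pi$. That function has the same positive integral over every period. As $\epsilon\to0$, the posterior mean conditional on the half-line therefore converges, uniformly, to the mean of a truncated normal distribution.

Before truncation, this normal distribution has mean in $[-6\tau^{-2},-\tau^{-2}/2]$ and standard deviation at most $\tau^{-2}$. The truncation point is at least $\tau/8-6$ standard deviations below the mean, so the truncated mean is negative for large $\tau$. The rest of the posterior lies on negative values. Hence $M_t<0$ and BG plays arm 1, which proves the claim.

*After the key.* Expand the likelihood according to which plays of arms 1 and 2 are interpreted as keys. Define the *phase* of an observation $W$ to be $-W/\epsilon$ modulo 1. Differences of phases are unchanged when $\zeta$ is subtracted from the observations.

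The phase of the true key exceeds that of each true steering observation by an amount in $[0.29,0.51]$. Two errors of the same kind have phases within $0.2$ of each other, modulo 1. A nonzero term must therefore either interpret all of the observations correctly or interchange the two kinds throughout. In the latter case, reading the key as a steering observation requires $\zeta\ge-2a$, while reading the first steering observation as a key requires $\zeta\le-1/(5\tau)+2a$. These conditions are incompatible. Only the correct term remains, and (5) applies.

Suppose that $|n|<\tau$ and that the trap has been played $j\le j_0$ times. The survivors at location $a$ have total weight $w(n_2)$, and the targets have total weight one and mean location $-\xi\tau/2$. The prior, the trap likelihood, and the factors $e^{-|n|y_h}$ change the relative weights by factors $1+O(a\tau^2)=1+O(\tau^{-2})$. By (11), the ideal posterior mean is

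$$\frac a4+\xi(\nu_2^*-n_2)+O(a\tau^{-2}),$$

and the last term is less than $\xi/4$ in absolute value for large $\tau$. Thus BG plays arm 2 when $n_2<\nu_2^*$, and arm 1 when $n_2=\nu_2^*$. When the key arrives we have $|n|\le\tau/4$, and hence $n\le\nu^*$. The steering allocation therefore reaches $\nu^*$.

At that point only the true target and the decoy survive. Without the trap observations, the log-odds of the decoy are $\ln((\tau+1)w(\tau))-O(a\tau)\ge\Lambda/2$. Inequality (7) applies, with $j$ counting all plays of the trap so far. Hence BG continues to play the trap until it has done so $K$ times, which happens by period $K+\tau+1\le T$. The regret is at least

$$cKa\ \ge\ c\,\tau^4\ln\tau\ \ge\ c\sqrt{T\ln T}. \qquad∎$$

## References

[1] A. J. Mersereau, P. Rusmevichientong, and J. N. Tsitsiklis, "A structured multiarmed bandit problem and the greedy policy," *IEEE Trans. Autom. Control*, vol. 54, no. 12, pp. 2787–2802, 2009.

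[2] O. Atan, C. Tekin, and M. van der Schaar, "Global bandits with Hölder continuity," arXiv:1410.7890, 2014.

[3] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," in *Proc. Adv. Neural Inform. Processing Syst. 27*, 2014.

[4] A. Slivkins, Y. Xu, and S. Zuo, "Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure," arXiv:2503.04010, 2025.

[5] J. M. Harrison, N. B. Keskin, and A. Zeevi, "Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution," *Manag. Sci.*, vol. 58, no. 3, pp. 570–586, 2012.

[6] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins, "Bandit social learning: Exploration under myopic behavior," arXiv:2302.07425, 2023.

[7] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. 22nd Annu. Conf. Learning Theory*, 2009.

[8] L. Wei and V. Srivastava, "Minimax policy for heavy-tailed bandits," *IEEE Control Syst. Lett.*, vol. 5, no. 4, pp. 1423–1428, 2021.

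[9] J. L. Doob, "Application of the theory of martingales," in *Le Calcul des Probabilités et ses Applications*. Paris, France: CNRS, 1949, pp. 23–27.

[10] P. Diaconis and D. Freedman, "On inconsistent Bayes estimates of location," *Ann. Stat.*, vol. 14, no. 1, pp. 68–87, 1986.

[11] K. Du, Y. Nair, and L. Janson, "Bernstein–von Mises for adaptively collected data," in *Proc. Adv. Neural Inform. Processing Syst. 38*, 2025.

[12] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, pp. 391–421, 1939.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. Adv. Neural Inform. Processing Syst. 28*, 2015.

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. New York: Springer, 1981.

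[15] L. E. Dubins and J. Pitman, "A divergent, two-parameter, bounded martingale," *Proc. Amer. Math. Soc.*, vol. 78, no. 3, pp. 414–416, 1980.

[16] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, pp. 612–613, 1979.

[17] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," in *Advances in Cryptology (CRYPTO '88)*, 1990, pp. 27–35.

[18] S. Elder, "Challenges in Bayesian adaptive data analysis," arXiv:1604.02492, 2016.
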